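\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\BB}{\mathbb B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{\mathrm{TV}}
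\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\allowdisplaybreaks

\title{Breaking Reversibility Is Necessary for Accelerating\\ Non-Smooth and Constrained Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-reversible sampler is usually shown to accelerate by comparing it with one reversible counterpart. This leaves open whether another reversible chain of the same cost would do equally well. In this paper, we prove lower bounds for all reversible chains at once. A reversible Markov sampler that makes $q$ first-order queries per step needs, even from a warm start, $\Omega(G^2/q^2)$ steps for some Gaussian tilted by a convex $G$-Lipschitz potential, $\Omega(\kappa/q^2)$ steps for some smooth target with condition number $\kappa$, and $\Omega(d^2R^2/q^2)$ steps for some convex body that contains the unit ball and has Poincar\'e constant at most $R^2$. The last bound extends to heavy-tailed targets. The dimension $d$ only has to exceed a constant multiple of $q$ plus a logarithmic term. We also quantify what is gained by violating detailed balance by $\delta$ in total variation. For the non-smooth class we construct matching samplers, and conclude that the best possible mixing time is $\min\{G^2/q^2,\,G/(q\delta)\}$ up to logarithmic factors. Corresponding limits are obtained for the large deviation rate function and the asymptotic variance.
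\end{abstract}

\section{Introduction}

We are interested in drawing samples from
\begin{equation}\label{eq:target}
    \pi(dx)\propto e^{-U(x)}\,dx,\qquad x\in E,
\end{equation}
where $E$ is $\R^d$ or a convex body, and the potential $U$ may be non-differentiable or may grow only logarithmically. Sparsity penalties, hard constraints and robust priors all lead to targets of this kind.

Most \textit{Markov chain Monte Carlo} (MCMC) methods for \eqref{eq:target} are reversible, and their guarantees share a quadratic pattern. When $U(x)=|x|^2/2+f(x)$ with $f$ convex and $G$-Lipschitz, the \textit{proximal sampler} \citep{LST21a} takes $\widetilde O(G^2)$ steps \citep{GLL22}. When $U$ is smooth with condition number $\kappa$, the \textit{Metropolis-adjusted Langevin algorithm} (MALA) takes a number of steps proportional to $\kappa$ rather than $\sqrt\kappa$ \citep{WSC22}. On a convex body that contains the unit ball and has Poincar\'e constant $R^2$, the \textit{ball walk} and its relatives take about $d^2R^2$ steps from a warm start \citep{KLS97,KVZ24}.

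A standard remedy is to \textit{break reversibility}. A circulation drift can only improve the spectral gap \citep{HHS05}, the large deviation rate function \citep{RS15} and the asymptotic variance \citep{DLP16} of a Langevin diffusion. Recently, \citet{AWWZ26} established all three comparisons for non-smooth, constrained and heavy-tailed targets. Their \textit{non-reversible anchored Langevin dynamics} (NALD) adds a circulation to the anchored dynamics of \citet{GNZZ25}. They also point out that a gain in continuous time need not be a gain per unit of computation. For \textit{lifts} of a reversible process, the relaxation time can drop to its square root and no further \citep{CLP99,DHN00,EL26}. For smooth targets this gain has now been realized in gradient queries \citep{CCLZ26,YGC26}.

Each of these results compares a non-reversible method with particular reversible ones. The known lower bounds do not close this gap. Some concern a specific algorithm or family, such as hit-and-run \citep{LV06}, MALA and \textit{Hamiltonian Monte Carlo} (HMC) \citep{LST21b,WSC22}, random walk Metropolis \citep{ALPW24}, splittings of kinetic Langevin dynamics \citep{BR26}, or piecewise deterministic samplers \citep{Chevallier26}. Others hold for every algorithm with a given oracle \citep{GLL22,CDLLN24,ZS26}, and therefore cannot distinguish reversible methods from non-reversible ones.

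This leads to the following question: is reversibility really what makes these samplers slow, or have we only failed to find the right reversible chain? In this paper, we show that reversibility is the obstacle, and we determine how much of it has to be given up. To our knowledge, these are the first lower bounds for log-concave sampling that apply to every reversible sampler and exceed what non-reversible samplers achieve.

We make the following contributions.
\begin{enumerate}[leftmargin=2em]
\item We prove a speed limit for one step of an arbitrary Markov sampler (Theorem~\ref{thm:speed}). Let $N$ stand for $G$, $\sqrt\kappa$ or $dR$, according to the class of targets. On some target in the class, a step that makes $q$ queries turns the current point through an angle of order at most $q/N$. Computation between queries is unrestricted.
\item We deduce that every reversible sampler needs $\Omega(N^2/q^2)$ steps from a warm start, with no logarithmic loss. If detailed balance fails by $\delta$ in \textit{total variation} (TV), the bound becomes, up to a logarithm in the second term,
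\begin{equation}\label{eq:preview}
    \min\left\{\frac{N^2}{q^2},\ \frac{N}{q\delta}\right\}
\end{equation}
(Theorem~\ref{thm:lower}). Auxiliary variables, bias and a limited memory of the target are allowed.
\item We construct samplers that attain \eqref{eq:preview} on the whole non-smooth class, up to logarithmic factors (Theorem~\ref{thm:upper}). At polylogarithmic cost per step, the best reversible sampler is therefore quadratically slower than the best non-reversible one.
\item We obtain the corresponding limits for the two other criteria used by \citet{AWWZ26}, the large deviation rate function (Corollary~\ref{cor:ldp}) and the asymptotic variance (Corollary~\ref{cor:variance}).
\end{enumerate}

Several ingredients come from elsewhere. Maxima of linear forms are the classical hard functions of convex optimization \citep{NY83}. We draw them from a planted model, as is done for the symmetric perceptron \citep{APZ19}. The shrinkage of volumes by order statistics is the calculation behind nested sampling \citep{Skilling06}. We pass from one step to many by the forward--backward martingale decomposition \citep{LZ88,NPSS06}. A trade-off between correlation times and entropy production for a given diffusion appears in \citet{DGS23}.

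The paper proceeds as follows. Section~\ref{sec:main} describes the model and states the results. Section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:ldp} and \ref{sec:variance} treat large deviations and asymptotic variance. The matching samplers are built in Section~\ref{sec:upper}, and Section~\ref{sec:conclusion} concludes.

\section{Main Results}\label{sec:main}

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. They do not depend on the constant $C_0$ below, which is taken sufficiently large.

\subsection{Targets and oracles}

We consider four classes of targets on $\R^d$, each with a parameter $N\geq2$.
\begin{enumerate}[leftmargin=3.2em]
\item[(NS)] \textit{Non-smooth.} $\pi\propto e^{-|x|^2/2-f(x)}$, with $f$ convex and $G$-Lipschitz. Here $N=G$.
\item[(S)] \textit{Smooth.} $\pi\propto e^{-|x|^2/2-f(x)}$, with $f$ convex and $\nabla f$ $\kappa$-Lipschitz. The condition number is at most $\kappa+1$, and $N=\sqrt\kappa$.
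\item[(C)] \textit{Constrained.} $\pi$ is uniform on a convex body $K\supset B(0,1)$, and $\Var_\pi(g)\leq R^2\int|\nabla g|^2d\pi$ for all smooth $g$, where $R\geq1$. Here $N=dR$.
\item[(H)] \textit{Heavy-tailed.} $\pi\propto(1+\norm{x}_K^2)^{-(d+\vartheta)/2}$, where $\vartheta>0$ is fixed and $\norm{\cdot}_K$ is the gauge of a body as in (C). Here $N=dR$.
\end{enumerate}
Class (H) is a non-smooth version of the Student-$t$ family in \citet[Section~6]{AWWZ26}.

A \textit{query} at $y\in\R^d$ returns the value and the subgradient of least norm at $y$ of the function $f$ in (NS) and (S), and of the function $\norm{\cdot}_K$ in (C) and (H). In (C), one query decides membership and supplies a separating hyperplane.

\subsection{Markov samplers}

A \textit{sampler} assigns to each target in a class, in a measurable way, a Markov kernel $P$ on $\R^d\times\mathsf V$ and an invariant probability measure $\Pi$ of $P$. The Polish space $\mathsf V$ carries auxiliary variables, such as a momentum, and may be a single point. We write $Z_n=(X_n,V_n)$ for the chain. It is started from $\Pi$ unless stated otherwise.

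\begin{assumption}[Cost, memory and irreversibility]\label{ass:sampler}
There are an integer $q\geq1$ and numbers $\cM\geq0$ and $\delta\in[0,1]$ such that the following hold for every target in the class.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item One randomized algorithm, which knows the class but not the target, maps a state to a new state using at most $q$ adaptive queries. Its kernel $\widehat P$ satisfies
\[
    \int\TV\big(\widehat P(z,\cdot),P(z,\cdot)\big)\,\Pi(dz)\leq N^{-2}.
\]
\item There is a Markov kernel $\gamma(x,dv)$, independent of the target, such that $\Pi$ has a density with respect to $\pi(dx)\gamma(x,dv)$ whose second moment under that measure is at most $e^{\cM}$.
\item $\TV\big(\mathrm{Law}(Z_0,Z_1),\mathrm{Law}(Z_1,Z_0)\big)\leq\delta$.
\end{enumerate}
We set $m:=1+q+\cM$.
\end{assumption}

The sampler is reversible when $\delta=0$, and $\delta=1$ imposes no restriction. The R\'enyi divergence $\cM$ measures both the bias of the sampler and the information about the target that is stored in the auxiliary variables.

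\begin{remark}
Random walk Metropolis, MALA, the ball walk, multiple-try methods and Metropolized HMC satisfy Assumption~\ref{ass:sampler} with $\cM=\delta=0$, where $q$ is the number of evaluations in a step. So does any Metropolized anchored Langevin scheme whose anchor is evaluated through the oracle. The tolerance in (i) accommodates inner loops of random length and approximately implemented kernels. Unadjusted schemes are covered through $\cM$, whenever their bias is finite in this sense. Adaptive and ensemble methods can store a great deal about the target, and then $\cM$ is large.
\end{remark}

Let $\tmix$ be the least $n\geq1$ such that, for every initial law bounded by $2\Pi$,
\begin{equation}\label{eq:tmix}
    \TV\big(\mathrm{Law}(X_J),\pi\big)\leq0.01,
\end{equation}
where $J$ is independent of the chain and uniform on $\{0,\dots,n-1\}$. The warm start and the averaging ensure that a lower bound cannot be caused by rare traps or by periodicity. Our lower bound holds, with the same proof, if $X_J$ is replaced by $X_n$.

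\subsection{Lower bounds}

The following theorem is our main result.

\begin{theorem}[Limits of acceleration]\label{thm:lower}
Consider any of the four classes and a sampler satisfying Assumption~\ref{ass:sampler}. Suppose $d\geq C_0(m+\log N)$. Then the class contains a target for which
\begin{equation}\label{eq:lower}
    \tmix\geq c\min\left\{\frac{N^2}{m^2},\ \frac{N}{\delta\,(m+\log(1/\delta))}\right\},
\end{equation}
where the second term is infinite if $\delta=0$. In particular, $\tmix\geq cN^2/m^2$ for every reversible sampler, and $\tmix\geq cN/m$ for every sampler.
\end{theorem}

An exact reversible sampler therefore spends at least $cN^2/q$ queries in total. It can gain only by making its steps long, as HMC does. Some condition on the dimension is needed, since $\mathrm{poly}(d,\log N)$ queries suffice to produce a nearly independent sample from a log-concave target \citep{LV07}.

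Theorem~\ref{thm:lower} rests on a statement about a single step, which does not involve $\delta$. For $x,x'\neq0$, let $\hat x=x/|x|$ and let
\[
    \omega(x,x'):=\big(1-(\hat x\cdot\hat x')^2\big)^{1/2}
\]
be the sine of the angle between them.

\begin{theorem}[Speed limit]\label{thm:speed}
In the setting of Theorem~\ref{thm:lower}, suppose also that $N\geq C_0m$. Then the class contains a target such that
\begin{equation}\label{eq:spread}
    \int(\mathbf e\cdot\hat x)^2\,\pi(dx)\leq0.09\qquad\text{for every unit vector }\mathbf e,
\end{equation}
and, for every $u\geq0$,
\begin{equation}\label{eq:speed}
    \Pr\Big(\omega(X_0,X_1)>\frac{C(m+u)}{N}\Big)\leq C\big(e^{-u}+N^{-2}\big).
\end{equation}
\end{theorem}

\subsection{Upper bounds}

For the non-smooth class, the dependence of \eqref{eq:lower} on $N$, $q$ and $\delta$ cannot be improved beyond logarithms.

\begin{theorem}[Matching samplers]\label{thm:upper}
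Let $d\geq1$, $8\log G\leq q\leq G$ and $\delta\in[0,1]$. There is a sampler for \textup{(NS)} that satisfies Assumption~\ref{ass:sampler} with these $q$ and $\delta$ and with $\cM=0$, and such that, for every target in the class,
\[
    \tmix\leq C\min\left\{\frac{G^2(\log G)^5}{q^2},\ \frac{G(\log G)^{5/2}}{q\delta}\right\}.
\]
\end{theorem}

\begin{remark}
In this range of $q$, the term $\log(1/\delta)$ may be dropped from \eqref{eq:lower}: it is at most $q$ if $\delta\geq1/G$, and otherwise the minimum is of the order of its first term. Hence, for $d\geq2C_0q$, the best worst-case mixing time on (NS) is $\min\{G^2/q^2,G/(q\delta)\}$ within a factor $C(\log G)^5$. On (C), the lazy ball walk uses one membership query per step and has $\tmix=O(d^2R^2)$, by the conductance analysis of \citet{KLS97} and the Buser--Ledoux inequality \citep{Ledoux04}. By Theorem~\ref{thm:lower}, this is optimal up to a constant among reversible samplers of bounded cost, even if they receive separating hyperplanes.
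\end{remark}

\section{Non-Asymptotic Lower Bounds}\label{sec:lower}

If $N<C_0m$, then \eqref{eq:lower} follows from $\tmix\geq1$ after decreasing its constant. We therefore assume $N\geq C_0m$ and put
\begin{equation}\label{eq:k}
    k:=\big\lfloor\min\{d,N\}/20\big\rfloor,\qquad\text{so that}\qquad k\geq200(m+\log N)
\end{equation}
when $C_0$ is large. We first establish four lemmas that lead to Theorem~\ref{thm:speed}.

\subsection{A family of hard targets}

Let $\BB$ be the centered ball of radius $\sqrt d$ and $\sigma$ the uniform probability measure on it. For a matrix $A$ with rows $a_1,\dots,a_k\in\BB$ and a number $s_0>0$, define the norm
\[
    \norm{x}_A:=\max\big\{|x|,\ \norm{Ax}_\infty/s_0\big\}.
\]
In the classes (NS) and (S), we take
\[
    r=\sqrt{d-2k},\qquad s_0=\frac{3k}{N},\qquad f_A(x)=2k\Big(\frac{\norm{x}_A}{r}-1\Big)_+ .
\]
The target $\pi_A$ is given by $f=f_A$ in (NS), and by the Moreau envelope
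\[
    \widetilde f_A(x)=\min_z\Big\{f_A(z)+\frac{N^2}{2}|x-z|^2\Big\}
\]
in (S). In the classes (C) and (H), the target $\pi_A$ is given by
\[
    r=\frac{R\sqrt d}{2},\qquad s_0=\frac2R,\qquad K_A=\{x:\norm{x}_A\leq r\}.
\]
In all cases,
\begin{equation}\label{eq:s0}
    s_0\leq2,\qquad s_0\leq80k/N.
\end{equation}

The Lipschitz constant of $f_A$ is at most $2k\sqrt d/(rs_0)\leq N$. It follows that $f_A-\frac12\leq\widetilde f_A\leq f_A$. In (S), let $\pi_A^\circ$ be the target given by $f_A$, and in the other classes let $\pi_A^\circ=\pi_A$. Then
\begin{equation}\label{eq:profile}
    \pi_A\leq e^{1/2}\pi_A^\circ,\qquad\pi_A^\circ(dx)\propto F\big(|x|,\norm{x}_A\big)\,dx,
\end{equation}
where $F$ does not depend on $A$ and is nonincreasing in its second argument.

\begin{lemma}\label{lem:class}
For every $A$, the target $\pi_A$ belongs to its class and satisfies \eqref{eq:spread}.
\end{lemma}

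\begin{proof}
We have already checked (NS). The Moreau envelope is convex with $N^2$-Lipschitz gradient, which gives (S). For (C) and (H), the inequality $\norm{x}_A\leq r|x|$ gives $B(0,1)\subset K_A$, and it remains to bound the Poincar\'e constant.

Let $n=\dim\ker A\geq0.95d$. Write $x=y+(r^2-|y|^2)^{1/2}u$, with $y$ in the row space of $A$ and $u$ in the unit ball of $\ker A$. Under the uniform law on $K_A$, the variables $y$ and $u$ are independent and $u$ is uniform. The variable $y$ has density proportional to $e^{-W}$ on a convex set, where $W(y)=-\frac n2\log(r^2-|y|^2)$. We have
\[
    \nabla^2W\succeq\frac n{r^2}\Big(I+\frac{yy^\top}{r^2-|y|^2}\Big)\succeq\frac n{r^2}(\partial_yx)^\top\partial_yx .
\]
By the inequality of \citet{BL76}, the variance of $g(x)$ in $y$, for fixed $u$, is at most $(r^2/n)\E_y|\nabla g|^2$. The law of $u$ is a projection of the uniform law on $\mathbb S^{n+1}$, which has spectral gap $n+1$. So the same bound holds for the variance in $u$. By tensorization, the Poincar\'e constant is at most $2r^2/n\leq R^2$.

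To prove \eqref{eq:spread}, note that $\pi_A^\circ$ is invariant under the orthogonal group of $\ker A$. Hence $\int\hat x\hat x^\top d\pi_A^\circ$ is block diagonal, and its block on $\ker A$ has norm at most $1/n\leq1/20$. Write the component of $\hat x$ in the row space as $\lambda\mathbf e$, with $\lambda\geq0$ and $|\mathbf e|=1$. Under the uniform law on a sphere $\{|x|=\rho\}$, the variables $\lambda$ and $\mathbf e$ are independent and $\E\lambda^2\leq k/d\leq1/20$. The weight $F$ is nonincreasing in $\lambda$, so weighting by it cannot increase $\E\lambda^2$. The other block therefore has trace at most $1/20$. Since $e^{1/2}/20<0.09$, the claim follows from \eqref{eq:profile}.
\end{proof}

\subsection{The planted measure}

We draw the target and the current point together, from the probability measure
\begin{equation}\label{eq:planted}
    \PP(dx,dA)\propto F\big(|x|,\norm{x}_A\big)\,dx\,\sigma^{\otimes k}(dA).
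\end{equation}
Given $A$, the point $x$ has law $\pi_A^\circ$. Define
\[
    s(x):=\norm{A\hat x}_\infty,\qquad\xi(x):=\big|\log(s(x)/s_0)\big|,\qquad H(s):=\sigma\{a:|a\cdot\hat x|\leq s\}.
\]
The function $H$ does not depend on $x$. Its derivative is $H'(s)=H'(0)(1-s^2/d)_+^{(d-1)/2}$, with $c\leq H'(0)\leq C$. In particular, $H$ is concave.

\begin{lemma}\label{lem:pin}
$\PP(k\xi(x)>t)\leq3e^{-t/8}$ for every $t\geq0$.
\end{lemma}

\begin{proof}
The joint law of $\rho=|x|$ and $s=s(x)$ is proportional to
\[
    \rho^{d-1}F\big(\rho,\rho\max\{1,s/s_0\}\big)\,d\rho\,d\big(H(s)^k\big).
\]
For $s\leq s_0$ the weight does not depend on $s$. Moreover, $sH'(s)/H(s)\geq H'(2)/H'(0)\geq1/8$ for $s\leq2$, since $d$ is large. Hence
\begin{equation}\label{eq:lowtail}
    \PP\big(s<s_0e^{-t/k}\big)\leq\big(H(s_0e^{-t/k})/H(s_0)\big)^k\leq e^{-t/8}.
\end{equation}

For the upper tail we use an elementary fact. If $Y$ has density $p$ and $e^{ky}p(y)$ is nonincreasing on $[y_0,\infty)$, then $\Pr(Y>y_0+t/k)\leq e^{-t}$. This follows by integrating $p(y+t/k)\leq e^{-t}p(y)$ over $y\geq y_0$. Note also that under $d(H^k)$ the density of $\log s$ is $kH^{k-1}sH'$, which is $s^k$ times a nonincreasing function.

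In (C) and (H), integrating out $\rho$ leaves the weight $\max\{1,s/s_0\}^{-d}$. Since $d\geq2k$, the fact gives $\PP(s>s_0e^{t/k})\leq e^{-t}$.

In (NS) and (S), we have $F(\rho,\rho')=e^{-\rho^2/2}\varphi(\rho'/r)$ with $\varphi(u)=e^{-2k(u-1)_+}$. Fix $\rho$ and put $s_1=s_0\max\{1,r/\rho\}$. For $s\geq s_1$, the logarithm of the weight has derivative at most $-2k$ with respect to $\log s$. Thus $\PP(s>s_1e^{t/k})\leq e^{-t}$. Next, for $\rho\leq r$, the density of $\log\rho$ is proportional to
\[
    \rho^k\cdot\big(\rho^{d-2k}e^{-\rho^2/2}\big)\cdot\int_1^\infty\big(\rho H(urs_0/\rho)\big)^k\,|\varphi'(u)|\,du .
\]
The second factor is nondecreasing on $(0,r]$ because $r^2=d-2k$. The third is nondecreasing because $H$ is concave. Applying the fact to $-\log\rho$ gives $\PP(s_1>s_0e^{t/k})\leq e^{-t}$. Therefore $\PP(s>s_0e^{t/k})\leq2e^{-t/2}$. Together with \eqref{eq:lowtail}, this proves the lemma.
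\end{proof}

\subsection{What the queries can rule out}

All rows of $A$ lie in the slab
\[
    S(x):=\{a\in\BB:|a\cdot x|\leq\norm{Ax}_\infty\}.
\]
To move from $x$ to $x'$, the algorithm must in effect know that no row lies in $S(x)\setminus S(x')$. We measure the size of this region by
\[
    \zeta(x,x'):=\log\frac{\sigma(S(x))}{\sigma(S(x)\cap S(x'))}.
\]
The next lemma says that each query clears a fraction of order $1/k$ of the slab.

\begin{lemma}\label{lem:explore}
Draw $(x,A)$ from $\PP$ and then $v$ from $\gamma(x,\cdot)$. Run the algorithm of Assumption~\ref{ass:sampler} on the input $(x,v)$ with the oracle of $\pi_A$, and let $x'$ be the position it returns. Then
\[
    \PP\big(k\zeta(x,x')>t\big)\leq2e^{4(q+1)-t/4},\qquad0\leq t\leq k.
\]
\end{lemma}

\begin{proof}
We reveal the rows gradually. First reveal $x$, $v$, the random seed of the algorithm, and the row that attains $\norm{Ax}_\infty$ with its index. The weight in \eqref{eq:planted} depends on $A$ only through $\norm{Ax}_\infty$. Hence the $k-1$ hidden rows are conditionally independent and uniform on $D=S(x)$.

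A \textit{probe} at $y\neq0$ computes the largest value $M$ of $|a_i\cdot y|$ among the hidden rows. It reveals all hidden rows with $|a_i\cdot y|\geq(1-1/k)M$, and replaces $D$ by
\[
    D'=\{a\in D:|a\cdot y|<(1-1/k)M\}.
\]
Suppose $y$ is determined by the information revealed so far. Then, after the probe, the hidden rows are conditionally independent and uniform on $D'$. The set $D'$ is again convex and symmetric.

\emph{One probe answers one query.} At $y=0$ the answer does not depend on $A$. After a probe at $y\neq0$, every hidden row satisfies $|a_i\cdot y|<(1-1/k)\norm{Ay}_\infty$. So $\norm{\cdot}_A$ agrees near $y$ with the norm built from the revealed rows, which settles (NS), (C) and (H). For (S), write $f_A$ as the maximum of the $N$-Lipschitz functions
\[
    0,\qquad2k\Big(\frac{|z|}r-1\Big),\qquad\ell_i(z)=2k\Big(\frac{|a_i\cdot z|}{rs_0}-1\Big),\quad i\leq k.
\]
With $T=\max\{rs_0,\norm{Ay}_\infty\}$, a hidden row has $|a_i\cdot y|<T-rs_0/k$, and so $\ell_i(y)<f_A(y)-2$. Hence $\ell_i<f_A$ on the closed ball $B(y,1/N)$. The minimizer $z$ that defines $\widetilde f_A(y)$ lies in this ball, and $\nabla\widetilde f_A(y)=N^2(y-z)$. Thus the revealed rows determine the answer.

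We answer all queries in this way, and make one more probe at $x'$ if $x'\neq0$. There are at most $q+1$ probes. If each of them finds a hidden row, the final set $D$ lies in $S(x)\cap S(x')$. In that case $\zeta(x,x')$ is at most the sum of $\log(\sigma(D)/\sigma(D'))$ over the probes.

\emph{The effect of one probe.} Condition on the past, and suppose that $n\geq k/2$ rows are hidden. Let $\Theta(u)$ be the fraction of $D$ on which $|a\cdot y|\leq u$. By Brunn's theorem, the law of $a\cdot y$ on $D$ has a symmetric unimodal density, so $\Theta$ is continuous and concave. The variable $\Theta(M)$ is the maximum of $n$ independent uniform variables. Thus $\Theta(M)=e^{-\eta/n}$, where $\eta$ is standard exponential. By concavity, $\Theta((1-1/k)M)\geq(1-1/k)\Theta(M)$. This has two consequences. First,
\[
    k\log\frac{\sigma(D)}{\sigma(D')}\leq2\eta+2,\qquad\E e^{(2\eta+2)/4}=2e^{1/2}\leq e^2 .
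\]
Second, given $M$, each of the other $n-1$ rows is revealed independently with probability at most $1/k$. So the number $n'$ of rows revealed by the probe satisfies $\E e^{n'}\leq e\cdot e^{e-1}\leq e^3$.

Stop the procedure if fewer than $k/2$ rows remain hidden. Multiplying the conditional moment bounds and using Markov's inequality, this happens with probability at most $e^{3(q+1)+1-k/2}$. In the same way, the probability that it does not happen and $k\zeta>t$ is at most $e^{2(q+1)-t/4}$. Adding the two bounds proves the lemma.
\end{proof}

Next, we show that two slabs of nearly equal width can overlap almost completely only if they are nearly parallel.

\begin{lemma}\label{lem:slabs}
If $x,x'\neq0$ and $\varepsilon:=\xi(x)+\xi(x')+\zeta(x,x')\leq1$, then $\omega(x,x')\leq Cs_0\varepsilon$.
\end{lemma}

\begin{proof}
Replacing $x'$ by $-x'$ if necessary, we may assume that $\omega=\omega(x,x')=\sin\phi$, where $\phi\in(0,\pi/2]$ is the angle between $x$ and $x'$. Project $\sigma$ on the plane spanned by $x$ and $x'$. The projection $p$ has density $(2\pi)^{-1}(1-|u|^2/d)_+^{(d-2)/2}$. This density is at most $1$ everywhere and at least $c$ for $|u|\leq10$. With $s=s(x)$ and $s'=s(x')$, the two slabs become the strips
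\[
    S=\{|u_1|\leq s\},\qquad S'=\{|u_1\cos\phi+u_2\sin\phi|\leq s'\}.
\]
Both $s$ and $s'$ lie in $[s_0/e,es_0]\subset(0,6)$, and $|s-s'|\leq Cs_0\varepsilon$.

The parallelogram $S\cap S'$ has area $4ss'/\omega$, and its $p$-measure is at least $e^{-1}H(s)\geq cs$. Therefore $\omega\leq Cs$.

Let $S''$ be the centered strip parallel to $S'$ with half-width $s$. Then
\[
    p(S\setminus S'')\leq p(S\setminus S')+p(S'\setminus S'')\leq\zeta(x,x')H(s)+C|s-s'|\leq Cs_0\varepsilon .
\]
On the other hand, if $(s-\omega)_+<u_1<s$ and $s+1<u_2<s+2$, then
\[
    u_1\cos\phi+u_2\sin\phi>(s-\omega)\cos\phi+(s+1)\omega\geq s(\cos\phi+\sin\phi)\geq s.
\]
So this rectangle lies in $S\setminus S''$. It also lies in $\{|u|\leq10\}$, and its area is $\min\{s,\omega\}\geq c\omega$. Hence $c\omega\leq Cs_0\varepsilon$.
\end{proof}

We can now prove the speed limit.

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
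Define a measure $\QQ$ as follows. Draw $A$ from its marginal under $\PP$, draw $Z_0$ from the invariant law $\Pi$ assigned to $\pi_A$, and run the algorithm to obtain $x'$. By Assumption~\ref{ass:sampler}(i), we can add a variable $Z_1$ with conditional law $P(Z_0,\cdot)$ given $(A,Z_0)$ such that $\QQ(X_1\neq x')\leq N^{-2}$.

Let $B$ be an event determined by $A$, the input and the output of the algorithm. Assumption~\ref{ass:sampler}(ii), the Cauchy--Schwarz inequality and \eqref{eq:profile} give
\[
    \QQ(B)^2\leq e^{\cM+1/2}\,\PP(B).
\]
Also, $(A,X_1)$ has the same law as $(A,X_0)$ under $\QQ$. Lemmas~\ref{lem:pin} and \ref{lem:explore} therefore yield
\[
    \QQ\Big(\xi(X_0)+\xi(X_1)+\zeta(X_0,X_1)>\frac tk\Big)\leq Ce^{2m-t/48}+N^{-2},\qquad0\leq t\leq k.
\]
Outside this event, Lemma~\ref{lem:slabs} and \eqref{eq:s0} give $\omega(X_0,X_1)\leq C_1t/N$ for an absolute constant $C_1$. Put $Y=N\omega(X_0,X_1)/(96C_1)-m$. Taking $t=96(m+u)$, which is allowed by \eqref{eq:k} when $0\leq u\leq2\log N$, we get
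\[
    \QQ(Y>u)\leq Ce^{-2u}+N^{-2}.
\]
Consequently,
\[
    \E_\QQ\min\{e^Y,N^2\}\leq1+\int_1^{N^2}\big(Cz^{-2}+N^{-2}\big)\,dz\leq C.
\]
There is thus a matrix $A$ for which the conditional expectation of $\min\{e^Y,N^2\}$ is at most $C$. For this $A$, Markov's inequality gives \eqref{eq:speed}. The remaining assertions are Lemma~\ref{lem:class}.
\end{proof}

\subsection{From one step to many}

From here to the end of Section~\ref{sec:variance}, we work with the target given by Theorem~\ref{thm:speed}. Since $\omega\leq1$, integrating \eqref{eq:speed} gives
\begin{equation}\label{eq:second}
    \E\,\omega(X_0,X_1)^2\leq Cm^2/N^2.
\end{equation}
Irreversibility enters only through the next lemma.

\begin{lemma}\label{lem:nstep}
For every $n\geq1$,
\[
    \E\,\omega(X_0,X_n)\leq C\Big(\frac{m\sqrt n}{N}+\frac{n\delta(m+\log(1/\delta))}{N}+\frac n{N^2}\Big).
\]
\end{lemma}

\begin{proof}
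Let $\Phi_j=\hat X_j\hat X_j^\top/\sqrt2$. In the Frobenius norm, $|\Phi_i-\Phi_j|=\omega(X_i,X_j)$. Define the forward and backward drifts
\[
    \beta(Z_j)=\E[\Phi_{j+1}-\Phi_j\mid Z_j],\qquad\beta^*(Z_j)=\E[\Phi_{j-1}-\Phi_j\mid Z_j],
\]
and the sums
\[
    M_n=\sum_{j=0}^{n-1}\big(\Phi_{j+1}-\Phi_j-\beta(Z_j)\big),\qquad
    M_n^*=\sum_{j=1}^{n}\big(\Phi_{j-1}-\Phi_j-\beta^*(Z_j)\big).
\]
The chain and its time reversal are Markov, so each sum has orthogonal terms. By \eqref{eq:second}, both have $L^2$ norm at most $Cm\sqrt n/N$, and $\beta$ and $\beta^*$ have $L^2$ norm at most $Cm/N$. Subtracting,
\[
    2(\Phi_n-\Phi_0)=M_n-M_n^*+\beta(Z_0)-\beta^*(Z_n)+\sum_{j=1}^{n-1}(\beta-\beta^*)(Z_j).
\]
It remains to bound $\E|\beta-\beta^*|$, which is zero if $\delta=0$. Let $\mu$ and $\mu^\top$ be the laws of $(Z_0,Z_1)$ and $(Z_1,Z_0)$. The positive part $(\mu-\mu^\top)_+$ is dominated by $\mu$ and has mass at most $\delta$. Since $\omega$ is symmetric, for every $t_0\geq0$,
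\[
    \E|\beta-\beta^*|\leq\int\omega\,d|\mu-\mu^\top|=2\int\omega\,d(\mu-\mu^\top)_+\leq2\delta t_0+2\int(\omega-t_0)_+\,d\mu .
\]
Take $t_0=C(m+\log(1/\delta))/N$. By \eqref{eq:speed}, the last integral is at most $C\delta/N+C/N^2$. This completes the proof.
\end{proof}

To detect slow motion we use the bounded observables $g_\theta(x)=\cos(\theta\cdot\hat x)$, with $\theta\sim\mathcal N(0,I_d)$. A Gaussian computation gives
\[
    \tfrac12\E_\theta\big(g_\theta(x)-g_\theta(x')\big)^2=e^{-1}\big(\cosh1-\cosh(\hat x\cdot\hat x')\big),
\]
and hence
\begin{equation}\label{eq:features}
    \frac{\omega(x,x')^2}{2e}\leq\tfrac12\E_\theta\big(g_\theta(x)-g_\theta(x')\big)^2\leq\omega(x,x')^2 .
\end{equation}
Suppose the position marginal of $\Pi$ is within $0.01$ of $\pi$ in TV. By \eqref{eq:spread}, two independent draws from it satisfy $\E\,\omega^2\geq0.9$. Thus
\begin{equation}\label{eq:var}
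    \E_\theta\Var_\Pi(g_\theta)\geq0.9/(2e)\geq0.16 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $n=\tmix$ is finite. Starting from $\Pi$ in \eqref{eq:tmix} shows that \eqref{eq:var} applies. Fix $\theta$ and let $\bar g=g_\theta-\Pi(g_\theta)$. The probability measure $(1+\bar g/2)\Pi$ is bounded by $2\Pi$. Started from it, the chain gives $g_\theta(X_J)$ the expectation
\[
    \Pi(g_\theta)+\tfrac12\Cov\big(g_\theta(X_0),g_\theta(X_J)\big),
\]
where the covariance refers to the stationary chain. The laws of $X_J$ under the two starts are within $0.02$ in TV, and $|g_\theta|\leq1$. So the covariance is at most $0.08$, and
\[
    \tfrac12\E\big(g_\theta(X_J)-g_\theta(X_0)\big)^2\geq\Var_\Pi(g_\theta)-0.08 .
\]
Averaging over $\theta$ and using \eqref{eq:features} and \eqref{eq:var}, we find $\E\,\omega(X_0,X_J)\geq\E\,\omega(X_0,X_J)^2\geq0.08$. Since $J<n$, one of the three terms in Lemma~\ref{lem:nstep} must be at least $c$. This gives \eqref{eq:lower}.
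\end{proof}

\section{Large Deviations of the Empirical Measure}\label{sec:ldp}

In this section and the next, we keep the hypotheses of Theorem~\ref{thm:speed} and assume that the position marginal of $\Pi$ is within $0.01$ of $\pi$ in TV. Let
\[
    \cE(h):=\ip{h}{(I-P)h}_{L^2(\Pi)}=\tfrac12\E\big(h(Z_1)-h(Z_0)\big)^2
\]
be the Dirichlet form. By \eqref{eq:var}, we have $\Var_\Pi(g_\theta)\geq0.08$ with probability at least $0.08$ over $\theta$. By \eqref{eq:second} and \eqref{eq:features}, $\E_\theta\cE(g_\theta)\leq Cm^2/N^2$. Markov's inequality then provides one observable $g=g_\theta$ with
\begin{equation}\label{eq:slow}
    |g|\leq1,\qquad\Var_\Pi(g)\geq0.08,\qquad\cE(g)\leq Cm^2/N^2 .
\end{equation}
We write $\bar g=g-\Pi(g)$.

The Donsker--Varadhan rate function of the chain is $\cI(\nu)=\sup_u\int\log(u/Pu)\,d\nu$, where $u$ ranges over measurable functions bounded above and away from zero. For a reversible sampler, an error of constant size in the ergodic average of $g$ has a very small rate.

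\begin{corollary}\label{cor:ldp}
If $\delta=0$, there is a probability measure $\nu$ with $\nu(g)-\Pi(g)\geq c$ and $\cI(\nu)\leq Cm^2/N^2$.
\end{corollary}

\begin{proof}
Let $h=1+\bar g/4$, which takes values in $[1/2,3/2]$. The kernel $P_h(z,dz')=h(z')P(z,dz')/Ph(z)$ is reversible with respect to $\nu\propto h\,(Ph)\,\Pi$. The entropy inequality gives
\[
    P_h\log u\,(z)\leq\log Pu(z)+\mathrm{KL}\big(P_h(z,\cdot)\,\|\,P(z,\cdot)\big).
\]
Integrating against $\nu$ and bounding relative entropy by the $\chi^2$ divergence, we get
\[
    \cI(\nu)\leq\int\frac{P(h^2)-(Ph)^2}{(Ph)^2}\,d\nu\leq C\cE(h)\leq Cm^2/N^2 .
\]
Since $|\bar g|\leq2$, we have $\Pi(\bar gh^2)\geq\frac38\Var_\Pi(g)$. Also $\norm{Ph-h}_{L^2(\Pi)}\leq Cm/N\leq C/C_0$. Therefore $\nu(\bar g)\geq c$ when $C_0$ is large.
\end{proof}

\section{Limits of Asymptotic Variance Reduction}\label{sec:variance}

\citet[Section~5]{AWWZ26} verify their variance comparison through a strong sector condition. Its discrete-time form is
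\begin{equation}\label{eq:sector}
    \tfrac12\big|\ip{h}{(P-P^*)u}_{L^2(\Pi)}\big|\leq C_{\rm sec}\,\cE(h)^{1/2}\cE(u)^{1/2},\qquad h,u\in L^2(\Pi).
\end{equation}
A reversible sampler has $C_{\rm sec}=0$. The next result shows that a bounded sector constant can improve on the reversible limit only by a bounded factor.

\begin{corollary}\label{cor:variance}
Assume \eqref{eq:sector}, and suppose the Poisson equation $(I-P)u=\bar g$ has a solution in $L^2(\Pi)$. Then the asymptotic variance of the observable in \eqref{eq:slow} satisfies
\[
    \sigma_g^2\geq\frac{cN^2}{(1+C_{\rm sec})^2m^2}-1 .
\]
\end{corollary}

\begin{proof}
We have $\sigma_g^2=2\ip{\bar g}{u}-\Var_\Pi(g)=2\cE(u)-\Var_\Pi(g)$. Splitting $I-P$ into its symmetric and anti-symmetric parts gives
\[
    \Var_\Pi(g)=\ip{\bar g}{(I-P)u}\leq(1+C_{\rm sec})\,\cE(g)^{1/2}\cE(u)^{1/2}.
\]
The claim follows from \eqref{eq:slow}.
\end{proof}

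\section{Explicit Constructions of Optimal Samplers}\label{sec:upper}

In this section, we prove Theorem~\ref{thm:upper}. Let $U(x)=|x|^2/2+f(x)$ be a potential in (NS), and let $\nabla f$ denote the subgradient returned by the oracle. The hypothesis $8\log G\leq G$ forces $G\geq26$.

\subsection{An anchor with a moving level}

We add one coordinate $b\in\R$, write $z=(x,b)$, and set
\[
    U_0(z)=\tfrac12|x|^2+Gb,\qquad y(z)=f(x)-Gb,\qquad w(z)=e^{y(z)}=e^{U(x)-U_0(z)}.
\]
Thus $w$ is the clock of anchored Langevin dynamics, for an anchor whose additive level is allowed to move. Let $\bar\pi\propto e^{-U_0-w}=e^{-U(x)}e^{y-e^y}$. Under $\bar\pi$, the point $x$ has law $\pi$, and $w$ is an independent standard exponential variable.

The law $\pi$ has Poincar\'e constant at most $1$, and $y$ has a fixed log-concave law on the line \citep[Chapter~4]{BGL14}. The map $(x,y)\mapsto(x,(f(x)-y)/G)$ is $2$-Lipschitz. Hence the Poincar\'e constant of $\bar\pi$ is at most $C$.

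Consider the process $(z_t,v_t)$ in $\R^{d+1}\times\R^{d+1}$ with generator
\begin{equation}\label{eq:generator}
    \cL\psi=v\cdot\nabla_z\psi-\nabla U_0\cdot\nabla_v\psi+(v\cdot\nabla w)_+\big[\psi\big(z,v-2(v\cdot\mathbf n)\mathbf n\big)-\psi(z,v)\big],
\end{equation}
where $\mathbf n=\nabla y/|\nabla y|$. Between bounces it follows the Hamiltonian flow of $U_0$, which is explicit and needs no queries. This is a bouncy particle sampler with a reference flow \citep{BVD18,BGKR20}. On a bounded time interval each path stays in a bounded set determined by its starting point, so the process does not explode.

\begin{lemma}\label{lem:skew}
If $(z_0,v_0)\sim\bar\pi\otimes\mathcal N(0,I_{d+1})$, then $(z_0,v_0,z_T,v_T)$ has the same law as $(z_T,-v_T,z_0,-v_0)$ for every $T$. In particular, the process is stationary.
\end{lemma}

\begin{proof}
Fix the bounce times $t_1<\dots<t_j$. The map $(z_0,v_0)\mapsto(z_T,-v_T)$ preserves Lebesgue measure and $U_0+|v|^2/2$. Its inverse is the same construction with the times $T-t_i$. The density of the bounce times is
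\[
    \prod_{i}\big(v_{t_i-}\cdot\nabla w(z_{t_i})\big)_+\ \exp\Big(-\int_0^T\big(v_t\cdot\nabla w(z_t)\big)_+\,dt\Big).
\]
For the reversed path the product is unchanged, and the positive part in the integral becomes the negative part. Since $w$ is convex, $\frac d{dt}w(z_t)=v_t\cdot\nabla w(z_t)$ for almost every $t$, whichever subgradient is used. So $e^{-w(z_0)}$ times the forward density equals $e^{-w(z_T)}$ times the backward density. Integrating over the times and summing over $j$ proves the claim.
\end{proof}

For $\lambda\geq1$, define a kernel $Q_\lambda$ on $\R^{d+1}$ as follows. Draw a standard Gaussian velocity, run \eqref{eq:generator} for an independent exponential time $\tau$ of rate $\lambda$, and return $z_\tau$. By Lemma~\ref{lem:skew}, $Q_\lambda$ is reversible with respect to $\bar\pi$. We bound its spectral gap with the usual test function of $L^2$ hypocoercivity, as in \citet{LW22} and \citet{EL26}. The moving level is what makes the bounce term harmless.

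\begin{lemma}\label{lem:gap}
The spectral gap of $Q_\lambda$ is at least $c/\lambda^2$.
\end{lemma}

\begin{proof}
All norms are $L^2$ norms under the stationary law. Let $\cS=\Delta-\nabla(U_0+w)\cdot\nabla$. For $u\in C_c^\infty(\R^{d+1})$, put $\psi=v\cdot\nabla u$ and $\chi=\nabla y\cdot\nabla u$. Then
\[
    \cL\psi=v^\top\nabla^2u\,v-\nabla U_0\cdot\nabla u-2(v\cdot\mathbf n)_+^2\,w\chi .
\]
The average of $\cL\psi$ over $v$ is $\cS u$, and
\begin{equation}\label{eq:Lpsi}
    \norm{\cL\psi}\leq\norm{\cS u}+C\norm{\nabla^2u}+C\norm{w\chi},
\end{equation}
with the Frobenius norm on the Hessian.

If $f$ is smooth, then $\nabla^2(U_0+w)\succeq w\,\nabla y\nabla y^\top$, and Bochner's formula gives
\begin{equation}\label{eq:bochner}
    \norm{\nabla^2u}^2+\E[w\chi^2]\leq\norm{\cS u}^2 .
\end{equation}
This inequality involves only $f$ and $\nabla f$, so it extends to Lipschitz convex $f$ by mollification. Next, $\partial_b(U_0+w)=G(1-w)$. Integrating $\partial_b(w\chi^2)$ by parts, we obtain
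\[
    \E[w^2\chi^2]=2\E[w\chi^2]-\frac2G\E[w\chi\,\partial_b\chi].
\]
Since $|\partial_b\chi|\leq\sqrt2\,G|\nabla^2u|$, this and \eqref{eq:bochner} give $\norm{w\chi}\leq C\norm{\cS u}$. The Poincar\'e inequality gives $\norm\psi=\norm{\nabla u}\leq C\norm{\cS u}$. By \eqref{eq:Lpsi}, the function $\Psi=\lambda\psi-\cL\psi$ therefore satisfies $\norm\Psi\leq C\lambda\norm{\cS u}$.

Let $h\in L^2(\bar\pi)$ have mean zero. Dynkin's formula gives $\E[\Psi(z_\tau,v_\tau)\mid z_0,v_0]=\lambda\psi(z_0,v_0)$, which is odd in $v_0$. Hence $\E[h(z_0)\Psi(z_\tau,v_\tau)]=0$. By stationarity, $\E[h(z_\tau)\Psi(z_\tau,v_\tau)]=-\ip{h}{\cS u}$. Subtracting, we find
\begin{equation}\label{eq:duality}
    |\ip{h}{\cS u}|\leq C\lambda\,\norm{h(z_\tau)-h(z_0)}\,\norm{\cS u}.
\end{equation}

Finally, the functions $\cS u$ are dense in the mean-zero subspace. Indeed, suppose $h_0$ is orthogonal to all of them. Then $\Delta(h_0\bar\pi)=-\nabla\cdot(h_0\bar\pi\nabla(U_0+w))$ in distributions, so $h_0\in H^1_{\rm loc}$ and $\cS h_0=0$ weakly. Testing with $\varphi^2h_0$ for a cutoff $\varphi$ gives $\norm{\varphi\nabla h_0}\leq2\norm{h_0\nabla\varphi}$. Letting $\varphi$ increase to $1$ with $\sup|\nabla\varphi|\to0$ shows that $h_0$ is constant. We may thus let $\cS u\to h$ in \eqref{eq:duality}, which gives $\norm h\leq C\lambda\norm{h(z_\tau)-h(z_0)}$.
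\end{proof}

\subsection{The reversible and non-reversible samplers}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $L=\log G$, $\Lambda=32\sqrt2\,GL^{3/2}$ and $\lambda=8\Lambda L/q$. Then $1\leq\lambda\leq\Lambda$. We store $y$ rather than $b$ in the state. The auxiliary variables then have a law independent of the target, so $\cM=0$. Converting between $y$ and $b$ costs two queries per step.

\emph{Cost.} We simulate \eqref{eq:generator} on $[0,\tau]$ by thinning a Poisson process of rate $\Lambda$, with the bounce rate capped at $\Lambda$. Each candidate time costs one query. In stationarity, the bounce rate is at most $\sqrt2\,Gw|v\cdot\mathbf n|$. It has $L^2$ norm at most $2G$, and it exceeds $\Lambda$ only if $w>8L$ or $|v\cdot\mathbf n|>4\sqrt L$, which has probability at most $3G^{-8}$. By the Cauchy--Schwarz inequality and $\E\tau\leq1$, the cap changes the path with probability at most $4G^{-3}$. The probability of at least $q-1$ candidate times is $(1+\lambda/\Lambda)^{-(q-1)}\leq G^{-4}$, and in that event we return the input. Since $4G^{-3}+G^{-4}\leq G^{-2}$, Assumption~\ref{ass:sampler}(i) holds for both samplers below.

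\emph{The reversible sampler.} Take $P=Q_\lambda$. By Lemma~\ref{lem:gap} and the spectral theorem, the operator $n^{-1}\sum_{j<n}P^j$ has norm at most $C\lambda^2/n$ on mean-zero functions. An initial law bounded by $2\Pi$ has $\chi^2$ divergence at most $1$. Hence $\tmix\leq C\lambda^2$.

\emph{The non-reversible sampler.} Let $\delta>0$, and keep the velocity in the state. With probability $1-\delta$, do nothing. Otherwise, run \eqref{eq:generator} for an exponential time of rate $\lambda$, and then redraw the velocity with probability $1/\lambda$. This kernel preserves $\Pi=\bar\pi\otimes\mathcal N(0,I_{d+1})$ and satisfies Assumption~\ref{ass:sampler}(iii).

Between two redraws the process runs for an exponential time of rate $1$. So the values of $z$ at successive redraws form a chain with kernel $Q_1$, which has spectral gap at least $c$. If the initial law is bounded by $2\Pi$, the first of these values has a law bounded by $2\bar\pi$. Choose $j$ uniformly from $\{1,\dots,j_0\}$, where $j_0$ is a large absolute constant, and let $T$ be the step at which the $j$-th redraw occurs. The argument for the reversible sampler shows that the law of $Z_T$ is within $0.005$ of $\Pi$. Moreover, $\E T\leq j_0\lambda/\delta$. By the strong Markov property, the law of $Z_{T+J}$ is also within $0.005$ of $\Pi$. It differs from the law of $Z_J$ by at most $\E T/n$ in TV. Hence $\tmix\leq C\lambda/\delta$.

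Since $\lambda\leq CGL^{5/2}/q$, choosing the better of the two samplers proves the theorem.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In this paper, we showed that the quadratic mixing times of reversible MCMC methods on non-smooth, smooth and constrained log-concave targets are forced by detailed balance and the cost of a step. No proposal, anchor or clock computed from the oracle avoids them, and the same obstruction holds for a heavy-tailed class. It appears in total variation, in the large deviation rate function and in the asymptotic variance. For non-smooth targets, we determined the best mixing time as a function of the cost and the irreversibility, up to logarithmic factors.

Some questions remain. The full trade-off is shown to be sharp only for the non-smooth class. Our bound for smooth targets does not capture the dependence on the dimension in the known upper bounds, and we give no matching sampler for the heavy-tailed class. Our fast samplers use a momentum variable, and we do not know whether a discretization of NALD can reach the same speed.

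\end{document}
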